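\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ques}[thm]{Question}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}

\title[A reverse EPI without independence]{A sharp reverse min-entropy inequality for jointly log-concave random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $(X,Y)$ have a log-concave density on $\R^2$. We prove that, for prescribed min-entropies of $X$ and $Y$, the min-entropy of $X+Y$ is largest for independent exponentials, and we determine all cases of equality. This removes the independence assumption from a theorem of Fu and Li. A sharp version for $r$-concave densities, $-1/2<r\le 1$, shows that the gauge of the cross-section body of a convex body in $\R^n$, $n\ge3$, satisfies the triangle inequality up to the optimal factor $\frac12\big(\frac{n-1}{n-2}\big)^{n-2}<\frac e2$. This contains Meyer's convexity theorem for $n=3$ and shows that Brehm's counterexample for $n\ge4$ is the worst possible. The proof combines majorization with a variational problem for concave functions.
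\end{abstract}

\maketitle

\section{Introduction}

For a real random variable $X$ with density $f_X$, the \textit{R\'enyi entropy} of order $p$ is $h_p(X)=\frac1{1-p}\log\int f_X^p$, with the natural logarithm. The limit $p\to1$ is the Shannon entropy, and the limit $p\to\infty$ is the \textit{min-entropy} $h_\infty(X)=-\log\|f_X\|_\infty$. We write
$$
N(X)=e^{h_\infty(X)}=\frac1{\|f_X\|_\infty},
$$
so that $N(cX)=|c|N(X)$. Entropy power inequalities bound the entropy of a sum from below. Bounds from above need some convexity, as in the work of Bobkov and Madiman \cite{BM12}. The usual hypothesis is that the random vector under consideration is \textit{log-concave}, meaning that it has a density $e^{-V}$ with $V$ convex and possibly infinite.

Two sharp upper bounds on $N(X+Y)$ are known for a log-concave vector $(X,Y)$ in $\R^2$. The first assumes symmetry. If $(X,Y)$ and $(-X,-Y)$ have the same law, then Ball's functional form \cite{Bal88} of Busemann's theorem \cite{Bus49} gives
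\begin{equation}\label{eq:ball}
N(X+Y)\le N(X)+N(Y).
\end{equation}
This inequality is the starting point of Ball, Nayar and Tkocz \cite{BNT16}, who showed that $e^{h_1/5}$ is subadditive on the marginals of a symmetric log-concave vector. The second bound assumes independence. Fu and Li \cite{FL25} proved that, among independent log-concave pairs with prescribed $N(X)$ and $N(Y)$, exponential variables maximize $N(X+Y)$. For standard exponentials $N(X)=N(Y)=1$ and $N(X+Y)=e$, so \eqref{eq:ball} fails without symmetry. Other sharp reverse inequalities for independent summands can be found in \cite{MT21, FL26, SR26}.

With neither assumption, the best bound we know of passes through the order $2$. Li \cite{Li18}, extending a result of Gardner and Giannopoulos \cite{GG99}, showed that $e^{h_2}$ is subadditive on the marginals of any log-concave vector. Since $h_\infty\le h_2\le h_\infty+\log2$ for log-concave variables, \eqref{eq:ball} holds with an extra factor $2$. This leaves the following question.

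\begin{ques}
How large can $h_\infty(X+Y)$ be if $(X,Y)$ is log-concave and $h_\infty(X)$ and $h_\infty(Y)$ are prescribed?
\end{ques}

One might expect positive dependence to help. It does so for the variance, and equality in \eqref{eq:ball} is approached as $Y$ tends to a positive multiple of $X$. Also, by a theorem of Cover and Zhang \cite{CZ94}, the coupling $Y=X$ maximizes the Shannon entropy of the sum of two variables with a common log-concave law. Our main result says that the maximum is nevertheless attained only by independent variables.

\begin{thm}\label{thm:main}
Let $(X,Y)$ be a log-concave random vector in $\R^2$, and put $a=N(X)$, $b=N(Y)$. If $Z$ and $W$ are independent exponential variables with means $a$ and $b$, then
$$
h_\infty(X+Y)\le h_\infty(Z+W)=\frac{a\log a-b\log b}{a-b},
$$
where the last expression means $1+\log a$ if $a=b$. Equality holds if and only if $(X,Y)$ or $(-X,-Y)$ has the law of a translate of $(Z,W)$.
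\end{thm}

The theorem gives the optimal substitutes for \eqref{eq:ball}, and it accounts for every constraint among the three min-entropies.

\begin{cor}\label{cor:main}
\begin{enumerate}
\item Every log-concave vector $(X,Y)$ in $\R^2$ satisfies
$$
N(X+Y)\le \frac e2\big(N(X)+N(Y)\big),
$$
and the constant $e/2$ is optimal.
\item Every log-concave vector $(X_1,\dots,X_k)$ in $\R^k$ satisfies
$$
2^{h_\infty(X_1+\dots+X_k)}\le 2^{h_\infty(X_1)}+\dots+2^{h_\infty(X_k)}.
$$
Already for $k=2$, the base $2$ cannot be increased.
\item A triple of positive numbers equals $(N(X),N(Y),N(X+Y))$ for some log-concave vector $(X,Y)$ if and only if $\log c\le (a\log a-b\log b)/(a-b)$ for every ordering $a,b,c$ of its entries.
\end{enumerate}
\end{cor}

\begin{rmk}
We do not know whether the inequality in (1) holds with the same constant $e/2$ for three or more summands. The argument through $h_2$ gives the constant $2$ for any number of them.
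\end{rmk}

Once dependence is allowed, the question has a geometric counterpart. The \textit{cross-section body} $CK$ of a convex body $K\subset\R^n$, introduced by Martini \cite{Mar92}, is the star body whose radius in a direction $u$ is the largest volume of a hyperplane section of $K$ orthogonal to $u$. Its gauge is
$$
\|x\|_{CK}=\frac{|x|}{\max_{t}\vol_{n-1}\big(K\cap(x^\perp+tx)\big)},\qquad \|0\|_{CK}=0.
$$
For symmetric $K$, this is a norm by Busemann's theorem. Meyer \cite{Mey99} proved that it is a norm for every $K\subset\R^3$, while Brehm \cite{Bre99} showed that it is not a norm for simplices of dimension $n\ge4$. We determine in each dimension how badly the triangle inequality can fail.

\begin{thm}\label{thm:body}
Let $n\ge3$ and $C_n=\big(\frac{n-1}{n-2}\big)^{n-2}$. For every convex body $K\subset\R^n$ and all $x,y\in\R^n$,
$$
\|x+y\|_{CK}\le \frac{C_n}2\big(\|x\|_{CK}+\|y\|_{CK}\big).
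$$
Moreover, $\|\cdot\|_{CK}^{\kappa}$ is subadditive for $\kappa=\log2/\log C_n$. For a simplex, neither the constant nor the exponent can be improved.
\end{thm}

The factor $C_n/2$ equals $1$ for $n=3$, which is Meyer's theorem. It equals $9/8$ for $n=4$ and increases to $e/2$. Both theorems are cases of one inequality for $r$-concave densities in the plane, Theorem \ref{thm:general} below. Its proof does not use the theorems of Ball or Meyer, nor the independent case.

\section{Power means and majorization}

This section collects the one-dimensional tools and a few standard facts about densities. Unless stated otherwise, $r$ is a fixed number in $(-1/2,1)$. For $t>0$ and $s\ge0$, put
$$
\ell(t)=\frac{t^r-1}{r},\qquad E(s)=(1-rs)_+^{1/r},\qquad c_r=(1+r)^{1/r}.
$$
For $r=0$ these mean $\log t$, $e^{-s}$ and $e$. The function $\ell$ is increasing and strictly concave, with $\ell'(t)=t^{r-1}$ and $\ell(t)\le t-1$. We have $\ell(E(s))=-s$ whenever $E(s)>0$. The letter $\theta$ denotes the variable in $(0,1)$, and functions of $\theta$ are integrated over $(0,1)$ unless limits are shown.

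\subsection{Power means of concave functions}

For a positive function $U$ on $(0,1)$ with $\ell(U)$ integrable, let
$$
\|U\|=\ell^{-1}\Big(\int\ell(U)\Big)
$$
be its power mean of order $r$. This quantity is positively homogeneous, and we set $\|0\|=0$. For $a,b\ge0$ define
$$
\Phi_r(a,b)=c_r\,\|a\theta+b(1-\theta)\|.
$$
Then $\Phi_r(a,a)=c_ra$ and $\Phi_r(a,0)=a$. For $a\ne b$,
$$
\Phi_r(a,b)=\Big(\frac{a^{1+r}-b^{1+r}}{a-b}\Big)^{1/r}\quad (r\neq0),\qquad \log\Phi_0(a,b)=\frac{a\log a-b\log b}{a-b}.
$$
We use the same formulas for $r=1$, where $\Phi_1(a,b)=a+b$. We first recall the reverse H\"older inequality.

\begin{prop}\label{prop:holder}
Let $U,V$ be positive functions on $(0,1)$ with $\ell(U)$ and $\ell(V)$ integrable, and let $\|U\|=1$. Then $\int VU^{r-1}\ge\|V\|$, with equality if and only if $V$ is a multiple of $U$ almost everywhere.
\end{prop}

\begin{proof}
We may assume $\|V\|=1$. Integrate $\ell(V)-\ell(U)\le U^{r-1}(V-U)$, which is strict where $V\ne U$, and use $\int U^r=1$.
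\end{proof}

Given $a_1,a_2>0$, define
\begin{equation}\label{eq:alpha}
L=\frac{c_r(a_1\theta+a_2(1-\theta))}{\Phi_r(a_1,a_2)},\quad \alpha_1=c_r\int\theta L^{r-1},\quad \alpha_2=c_r\int(1-\theta)L^{r-1}.
\end{equation}
Since $\|L\|=1$, Proposition \ref{prop:holder} gives
\begin{equation}\label{eq:tangent}
\Phi_r(x_1,x_2)\le\alpha_1x_1+\alpha_2x_2\qquad(x_1,x_2\ge0),
\end{equation}
with equality exactly when $(x_1,x_2)$ is a multiple of $(a_1,a_2)$. In particular $\alpha_1,\alpha_2\ge1$. Together with Jensen's inequality, this shows that
\begin{equation}\label{eq:phi-linear}
a+b\le\Phi_r(a,b)\le\frac{c_r}2(a+b).
\end{equation}

Let $\cC$ be the cone of non-negative concave functions on $(0,1)$. Each $P\in\cC$ is bounded and satisfies $P(\theta)\ge\min\{\theta,1-\theta\}\sup P$. Hence
\begin{equation}\label{eq:cone}
\|P\|\min\{\theta,1-\theta\}\le P(\theta)\le 2c_r\|P\|.
\end{equation}

The next inequality belongs to the family of results of Favard \cite{Fav33} and Berwald \cite{Ber47}, and the second half of its proof is the classical single-crossing argument. The first half uses the same inclusion--exclusion bound as \cite[Lemma 3.5]{FL25}.

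\begin{prop}\label{prop:minkowski}
For $P,Q\in\cC$ we have $\|P+Q\|\le\Phi_r(\|P\|,\|Q\|)$. If equality holds and neither function is zero, then one of them is a multiple of $\theta$ and the other is a multiple of $1-\theta$.
\end{prop}

\begin{proof}
We may assume that neither function is zero. Let $P^\uparrow$ be the increasing rearrangement of $P$ on $(0,1)$, and $Q^\downarrow$ the decreasing rearrangement of $Q$. Monotone rearrangement preserves concavity (see \cite[Proposition 2.2]{FL25}), so both lie in $\cC$. Let $B$ be an upper bound for $P$ and $Q$. For $0<x,y\le B$,
$$
\ell(x+y)=\ell(x+B)+\ell(y+B)-\ell(2B)-\int_x^B\!\!\int_y^B|\ell''(s+t)|\,dt\,ds.
$$
Therefore
\begin{equation}\label{eq:rearr}
\int\ell(P^\uparrow+Q^\downarrow)-\int\ell(P+Q)=\int_0^B\!\!\int_0^B|\ell''(s+t)|\,\delta(s,t)\,dt\,ds\ge0,
\end{equation}
where
$$
\delta(s,t)=|\{P\le s\}\cap\{Q\le t\}|-\big(|\{P\le s\}|+|\{Q\le t\}|-1\big)_+\ge0.
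$$

Put $a=c_r\|P\|$, $b=c_r\|Q\|$, $P_0=a\theta$ and $Q_0=b(1-\theta)$. Then $\|P_0\|=\|P\|$, $\|Q_0\|=\|Q\|$ and $\|P_0+Q_0\|=\Phi_r(\|P\|,\|Q\|)$. The function $\mu=P^\uparrow/(P^\uparrow+Q^\downarrow)$ is non-decreasing with values in $(0,1)$. By concavity,
\begin{equation}\label{eq:split}
\ell(P_0+Q_0)\ge\mu\,\ell\Big(\frac{P_0}{\mu}\Big)+(1-\mu)\,\ell\Big(\frac{Q_0}{1-\mu}\Big).
\end{equation}
With $P^\uparrow,Q^\downarrow$ in place of $P_0,Q_0$, this is an identity. Subtracting, we get
$$
\ell(P_0+Q_0)-\ell(P^\uparrow+Q^\downarrow)\ge\mu^{1-r}\big(\ell(P_0)-\ell(P^\uparrow)\big)+(1-\mu)^{1-r}\big(\ell(Q_0)-\ell(Q^\downarrow)\big).
$$
The function $\ell(P_0)-\ell(P^\uparrow)$ has integral zero. Since $P^\uparrow/P_0$ is non-increasing, it is non-positive to the left of some point and non-negative to the right. Its integral against the non-decreasing function $\mu^{1-r}$ is thus non-negative. The second term is handled in the same way after the substitution $\theta\mapsto1-\theta$. With \eqref{eq:rearr}, this proves the inequality.

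Suppose that equality holds. Then \eqref{eq:split} is an equality, so $P^\uparrow/P_0=Q^\downarrow/Q_0$. One side is non-increasing and the other is non-decreasing, so both are constant. Hence $P^\uparrow=P_0$ and $Q^\downarrow=Q_0$. Equality in \eqref{eq:rearr} now shows that $\{P\le s\}\cap\{Q\le t\}$ is a null set for almost all, and by monotonicity for all, $s,t>0$ with $s/a+t/b<1$.

Each of $P,Q$ is concave with infimum zero, so each tends to zero at an endpoint. By the previous paragraph these endpoints differ, say $P(0+)=Q(1-)=0$. Every set $\{Q\le t\}$ with $t>0$ then contains a neighborhood of $1$, which forces $P(1-)\ge a$. Thus $P\ge P_0$, and $P=P_0$ because their means agree. Similarly $Q=Q_0$.
\end{proof}

\subsection{Majorization}

We use the majorization theorem of Hardy, Littlewood and P\'olya \cite{HLP29} in a form where the test functions come from $\cC$.

\begin{prop}\label{prop:major}
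Let $v,w:(0,1)\to\R$ have continuous positive derivatives. Suppose that $v$ is integrable and that $\int Tw'\le\int Tv'$ for all $T\in\cC$. Then $w$ is integrable. If in addition $\int w=\int v$, then $w$ takes its values in the range $J$ of $v$, and
$$
\int\psi(w)\ge\int\psi(v)
$$
for every concave function $\psi$ on $J$.
\end{prop}

\begin{proof}
For $0<s<1$ let $T_s(\theta)=\min\{s,\theta\}-s\theta$, which lies in $\cC$. Tonelli's theorem gives
\begin{equation}\label{eq:green}
\int T_sw'=s\int_s^1\big(w-w(s)\big)+(1-s)\int_0^s\big(w(s)-w\big).
\end{equation}
This is finite exactly when $w$ is integrable, and it then equals $\int_s^1w-(1-s)\int w$. The same is true for $v$. So $w$ is integrable. When the means agree, we obtain $\int_s^1w\le\int_s^1v$ and $\int_0^sw\ge\int_0^sv$ for all $s$. It follows that $\inf v\le w\le\sup v$, and the inequalities are strict because $w$ is strictly increasing. It also follows that $\int(w-c)_+\le\int(v-c)_+$ and $\int(c-w)_+\le\int(c-v)_+$ for all $c$. Finally, on $J$ the function $-\psi$ is an affine function plus a positive mixture of the functions $(\cdot-c)_+$ and $(c-\cdot)_+$.
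\end{proof}

\subsection{Concave densities in the plane}

A function $f:\R^2\to[0,\infty)$ is \textit{$r$-concave} if $D=\{f>0\}$ is convex and $\ell\circ f$ is concave on $D$; see Borell \cite{Bor75}. The case $r=0$ is log-concavity, and the condition becomes weaker as $r$ decreases.

\begin{prop}\label{prop:density}
Let $(X,Y)$ have an $r$-concave density. Then it has an upper semicontinuous $r$-concave density $f$, and $f(z)\le CE(|z|/C)$ for some $C>0$. For this version,
$$
\frac1{N(X)}=\max_x\int_\R f(x,y)\,dy,
$$
and the corresponding formulas hold for $Y$ and $X+Y$.
\end{prop}

\begin{proof}
Let $z_0$ be an interior point of $D$. The convex set $\{f>f(z_0)/2\}$ has finite area and non-empty interior, so it is bounded. Concavity then gives $\ell(f(z))\le C'-|z|/C'$ on $D$ for some $C'>0$. This yields the stated bound if $f$ is bounded, which is automatic for $r\ge0$.

Suppose that $r<0$ and that $f$ is unbounded near a point $z_1$. Take a closed disc $B$ in the interior of $D$. Since $f^r$ is convex, $f^r\le t\max_Bf^r$ on $(1-t)z_1+tB$ for $0<t<1$. Hence $\int f\ge ct^{2+1/r}$ with $c>0$, which is impossible as $t\to0$ because $2+1/r<0$. So $f$ is bounded. Replacing $\ell\circ f$ by its upper semicontinuous closure changes $f$ only on $\partial D$.

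By the bound and Fatou's lemma, $g(x)=\int_\R f(x,y)\,dy$ is upper semicontinuous and vanishes at infinity. So it attains its maximum at some $x$. Choose an interior point $z_0=(x_0,y_0)$ of $D$ with $x_0\ne x$. Concavity gives $\liminf_{t\downarrow0}f((1-t)z+tz_0)\ge f(z)$ for all $z$. By Fatou's lemma, $\liminf_{t\downarrow0}g((1-t)x+tx_0)\ge g(x)$, so $g(x)$ is also the essential supremum. The other two formulas follow by a linear change of variables.
\end{proof}

\section{Main Results}

Let $(Z_r,W_r)$ be a random vector with the $r$-concave density
$$
(1+r)(1+2r)\,E(x+y),\qquad x,y>0.
$$
For $r=0$, its coordinates are independent standard exponentials. For $r>0$ it has a scaled Dirichlet law, and for $r<0$ a bivariate Pareto law. Theorem \ref{thm:main} is the case $r=0$ of the following statement.

\begin{thm}\label{thm:general}
Let $-1/2<r\le1$, and let $(X,Y)$ have an $r$-concave density on $\R^2$. Then
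\begin{equation}\label{eq:general}
N(X+Y)\le\Phi_r\big(N(X),N(Y)\big).
\end{equation}
For $r<1$, equality holds if and only if $(X,Y)$ has the law of a translate of $(aZ_r,bW_r)$ for some real numbers $a,b$ with $ab>0$.
\end{thm}

We are given a vertical line and a horizontal line along which the density has a large integral, and we must find a line $x+y=t$ with the same property. As in Busemann's proof, we parametrize the two given lines by quantiles and take convex combinations of their points. His third line passes through the intersection of the first two. That choice is useless here, because for $(Z_r,W_r)$ this line meets the support in a single point.

Instead we keep the weights of the convex combination fixed and change the parametrizations. Each is replaced by one that it majorizes, which can only increase the mean of a concave function. If the two replacements have suitably proportional derivatives, their combination runs along a line $x+y=t$. The following lemma finds the common derivative.

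\begin{lem}\label{lem:minorant}
Let $\rho_1,\rho_2$ be positive continuous functions on $(0,1)$, and suppose that
$$
\tau=\inf\Big\{\int P_1\rho_1+\int P_2\rho_2:\ P_1,P_2\in\cC,\ \|P_1+P_2\|=1\Big\}
$$
is finite. Then the infimum is attained. If $(P_1,P_2)$ is a minimizer and $R=P_1+P_2$, then
$$
\tau\int TR^{r-1}\le\int T\rho_i\qquad\text{for all }T\in\cC\text{ and }i=1,2.
$$
\end{lem}

\begin{proof}
By \eqref{eq:cone}, every admissible pair satisfies $\min\{\theta,1-\theta\}\le P_1+P_2\le2c_r$. A minimizing sequence therefore consists of uniformly bounded concave functions, and a subsequence converges pointwise on $(0,1)$. The limit is admissible by dominated convergence, and it is a minimizer by Fatou's lemma.

Add $\varepsilon T$ to $P_i$, where $\varepsilon>0$. Minimality and homogeneity give $\tau+\varepsilon\int T\rho_i\ge\tau\|R+\varepsilon T\|$. Since $t-1\ge\ell(t)$ and $\int\ell(R)=0$, we obtain
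$$
\int T\rho_i\ge\tau\int\frac{\ell(R+\varepsilon T)-\ell(R)}{\varepsilon}.
$$
As $\varepsilon\downarrow0$, the non-negative integrand increases to $TR^{r-1}$.
\end{proof}

We also need a suitable parametrization of a line.

\begin{lem}\label{lem:param}
Let $f$ be as in Proposition \ref{prop:density}, and let $u:\R\to[0,\infty)$ be its restriction to a line, with $A=\int_\R u>0$. Let $J$ be the interior of $\{u>0\}$. There is an integrable, increasing $C^1$ bijection $v:(0,1)\to J$ such that, with $U=u\circ v$, the function $\ell(U)$ is integrable and
$$
v'=\frac A{\|U\|}\Big(\frac U{\|U\|}\Big)^{r-1}.
$$
\end{lem}

\begin{proof}
By the bound in Proposition \ref{prop:density}, the functions $(1+|s|)u(s)^{1-r}$ and $|\ell(u(s))|u(s)^{1-r}$ are integrable on $J$. Let $I=\int_Ju^{1-r}$, and let $v$ be the quantile function of the density $u^{1-r}/I$, which is positive and continuous on $J$. Then $v$ and $\ell(U)$ are integrable, and $v'=IU^{r-1}$. Finally, $A=\int Uv'=I\|U\|^r$.
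\end{proof}

\begin{proof}[Proof of inequality \eqref{eq:general}]
The case $r=1$ follows by letting $r\uparrow1$, so assume $r<1$. Let $f$ be as in Proposition \ref{prop:density}, and write
$$
\varphi=\ell\circ f,\qquad a_1=N(X),\qquad a_2=N(Y),\qquad \Phi=\Phi_r(a_1,a_2).
$$
After a translation, the functions $u_1(s)=f(0,-s)$ and $u_2(s)=f(s,0)$ satisfy $\int_\R u_i=1/a_i$. Let $J_i,v_i,U_i$ be given by Lemma \ref{lem:param}, and put $K_i=\|U_i\|$ and $m_i=\int v_i$. With $\alpha_i$ from \eqref{eq:alpha}, define
$$
\sigma=\frac1{\alpha_1a_1K_1+\alpha_2a_2K_2},\qquad\lambda_i=\sigma\alpha_ia_iK_i.
$$
Then $\lambda_1+\lambda_2=1$, and the equality case of \eqref{eq:tangent} gives
\begin{equation}\label{eq:harmonic}
\frac{\lambda_1}{K_1}+\frac{\lambda_2}{K_2}=\sigma\Phi.
\end{equation}

\textit{Step 1: a common derivative.} Apply Lemma \ref{lem:minorant} to
$$
\rho_i=\lambda_iv_i'=\sigma\alpha_i\,(U_i/K_i)^{r-1}.
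$$
The infimum $\tau$ is finite, since $\int T_{1/2}v_i'<\infty$ by \eqref{eq:green}. Let $(P_1,P_2)$ be a minimizer and $R=P_1+P_2$. Proposition \ref{prop:holder}, inequality \eqref{eq:tangent} and Proposition \ref{prop:minkowski} give, in this order,
\begin{equation}\label{eq:chain1}
\tau\ge\sigma\big(\alpha_1\|P_1\|+\alpha_2\|P_2\|\big)\ge\sigma\,\Phi_r(\|P_1\|,\|P_2\|)\ge\sigma\|R\|=\sigma.
\end{equation}
Let $w$ be a primitive of $\tau R^{r-1}$. By Lemma \ref{lem:minorant} and Proposition \ref{prop:major}, it is integrable, and we normalize it by $\int w=0$. By the same two results, $w_i=m_i+w/\lambda_i$ takes its values in $J_i$, and
\begin{equation}\label{eq:gain}
\int\ell(u_i(w_i))\ge\int\ell(u_i(v_i))=\ell(K_i).
\end{equation}

\textit{Step 2: the third line.} The points $z_1(\theta)=(0,-w_1(\theta))$ and $z_2(\theta)=(w_2(\theta),0)$ lie in $D$. So does
$$
\gamma(\theta)=\lambda_1z_1(\theta)+\lambda_2z_2(\theta)=\big(\lambda_2m_2+w(\theta),\,-\lambda_1m_1-w(\theta)\big),
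$$
which moves along the line $x+y=t$ with $t=\lambda_2m_2-\lambda_1m_1$. By the concavity of $\varphi$ and \eqref{eq:gain},
\begin{equation}\label{eq:chain2}
\int\varphi(\gamma)\ge\lambda_1\int\varphi(z_1)+\lambda_2\int\varphi(z_2)\ge\lambda_1\ell(K_1)+\lambda_2\ell(K_2).
\end{equation}
These integrals are finite, because $\varphi$ is bounded above. The power mean of order $r>-1$ dominates the harmonic mean, so \eqref{eq:harmonic} yields
\begin{equation}\label{eq:chain3}
\|f\circ\gamma\|\ge\ell^{-1}\big(\lambda_1\ell(K_1)+\lambda_2\ell(K_2)\big)\ge\frac1{\sigma\Phi}.
\end{equation}
Recall that $w'=\tau R^{r-1}$ and $\|R\|=1$. Propositions \ref{prop:density} and \ref{prop:holder}, together with \eqref{eq:chain3} and \eqref{eq:chain1}, now give
\begin{equation}\label{eq:chain4}
\frac1{N(X+Y)}\ge\int_\R f(x,t-x)\,dx\ge\int f(\gamma)\,w'\ge\tau\|f\circ\gamma\|\ge\frac{\tau}{\sigma\Phi}\ge\frac1\Phi.
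\end{equation}
This is \eqref{eq:general}.
\end{proof}

\begin{proof}[Proof of the equality statement in Theorem \ref{thm:general}]
\textit{Sufficiency.} We may take $a,b>0$. Since $(E^{1+r})'=-(1+r)E$, both $Z_r$ and $W_r$ have density $(1+2r)E^{1+r}$ on $(0,\infty)$. We must therefore show that the density $g$ of $aZ_r+bW_r$ has maximum $(1+2r)/\Phi_r(a,b)$.

If $a=b$, we may assume $a=1$. Then $g(t)=(1+r)(1+2r)tE(t)$, whose maximum is $g(1/(1+r))=(1+2r)/c_r$. If $a\ne b$, then
$$
g(t)=(1+2r)\,\frac{E(t/a)^{1+r}-E(t/b)^{1+r}}{a-b},\qquad t>0.
$$
At a maximum point $t$, the numbers $E(t/a)/a$ and $E(t/b)/b$ have a common value $\eta>0$. Thus $a\ell(a\eta)=-t=b\ell(b\eta)$, which gives $\eta=1/\Phi_r(a,b)$. Hence $g(t)=(1+2r)\eta^{1+r}\Phi_r(a,b)^r=(1+2r)/\Phi_r(a,b)$.

\textit{Necessity.} We keep the notation of the preceding proof. All inequalities in \eqref{eq:chain1} and \eqref{eq:chain2}--\eqref{eq:chain4} are now equalities.

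\textit{Step 1: the density on the axes.} From \eqref{eq:chain1} we get $\|P_i\|=a_i/\Phi$, and $U_i$ is a multiple of $P_i$. Also, one of $P_1,P_2$ is a multiple of $\theta$ and the other is a multiple of $1-\theta$. Replacing $(X,Y)$ by $(-X,-Y)$ exchanges $\theta$ and $1-\theta$, so we may assume that $P_1$ is a multiple of $\theta$. Then $R$ is the function $L$ of \eqref{eq:alpha}. Equality in \eqref{eq:chain3} forces $K_1=K_2$, and equality in \eqref{eq:chain4} forces $f\circ\gamma=K_1R$. With $H=c_rK_1$, we have
\begin{equation}\label{eq:profiles}
U_1=H\theta,\quad U_2=H(1-\theta),\quad f\circ\gamma=H\,\frac{a_1\theta+a_2(1-\theta)}{\Phi},\quad\lambda_i=\frac{\alpha_ia_i}\Phi.
\end{equation}
By Lemma \ref{lem:param}, $-v_1=y_0-\beta_1\ell(\theta)$ and $v_2=x_0-\beta_2\ell(1-\theta)$ for some $x_0,y_0\in\R$ and $\beta_1,\beta_2>0$. Consequently
\begin{equation}\label{eq:axes}
f(0,y)=HE\Big(\frac{y-y_0}{\beta_1}\Big)\ \text{ on }S_1,\qquad f(x,0)=HE\Big(\frac{x-x_0}{\beta_2}\Big)\ \text{ on }S_2,
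\end{equation}
where $S_1=\{0\}\times(-J_1)$ and $S_2=J_2\times\{0\}$. These relatively open sets start at $(0,y_0)$ and $(x_0,0)$ and point in the positive directions. They are half-lines if $r\le0$. If $r>0$, they are segments, and $f$ tends to zero at their far ends. Equality in \eqref{eq:chain2} and continuity along the three lines give
\begin{equation}\label{eq:affine}
\varphi(\gamma(\theta))=\lambda_1\varphi(z_1(\theta))+\lambda_2\varphi(z_2(\theta)),\qquad0<\theta<1.
\end{equation}

\textit{Step 2: the axes support $D$.} Since $w'=\tau L^{r-1}$ is bounded, $z_1$, $z_2$ and $\gamma$ extend continuously to $[0,1]$. We claim that $z_1(0)\in S_1$. As $\theta$ decreases, $z_1(\theta)$ moves away from $(0,y_0)$. So the claim can fail only if $r>0$ and $f(z_1(\theta))\to0$ as $\theta\to0$. In that case \eqref{eq:profiles}, \eqref{eq:affine} and $f(z_2)\le H$ give $(a_2/\Phi)^r\le\lambda_2$. But $L>c_ra_2(1-\theta)/\Phi$, so \eqref{eq:alpha} yields
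$$
\alpha_2<c_r^r\Big(\frac{a_2}\Phi\Big)^{r-1}\int(1-\theta)^r=\Big(\frac{a_2}\Phi\Big)^{r-1}.
$$
This says that $\lambda_2<(a_2/\Phi)^r$, and the claim follows.

By equality in \eqref{eq:chain4}, $f$ vanishes almost everywhere on the line $x+y=t$ outside the range of $\gamma$. Hence $\gamma(0)\in\partial D$. A supporting line of $\overline D$ at $\gamma(0)$ contains both $z_1(0)$ and $z_2(0)$. By the claim it contains all of $S_1$, so it is the vertical axis, and $w_2(0)=0$. As $w_2$ is increasing with values in $J_2$, we conclude that $D\subset\{x\ge0\}$ and $x_0=0$. The same argument at $\theta=1$, with the indices exchanged, gives $D\subset\{y\ge0\}$ and $y_0=0$.

\textit{Step 3: the density on the quadrant.} Define $f_0(x,y)=HE(x/\beta_2+y/\beta_1)$ for $x,y>0$, and let $\Delta$ be the open set on which $f_0>0$. On $\Delta$, the function $\ell\circ f_0$ agrees with the affine function
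$$
\Lambda(x,y)=\ell(H)-H^r(x/\beta_2+y/\beta_1).
$$
By \eqref{eq:axes}, $\varphi=\Lambda$ on $S_1\cup S_2$. Thus $\Delta\subset D$ and $\varphi\ge\Lambda$ on $\Delta$. By \eqref{eq:affine}, equality holds at $\gamma(1/2)\in\Delta$. A concave function with a local minimum at an interior point of its domain has its global maximum there, so $\varphi\le\Lambda$ on $D$. This proves that $f=f_0$ on $\Delta$.

If $r\le0$, then $\Delta$ is the whole open quadrant. If $r>0$, then $\Lambda\le-1/r$ on the rest of the open quadrant, while $\varphi>-1/r$ on $D$, so $f$ vanishes there. In either case $(X,Y)$ has the law of $(\beta_2Z_r,\beta_1W_r)$.
\end{proof}

\begin{rmk}
In Theorem \ref{thm:main}, it is not enough that $X$ and $Y$ be log-concave separately. Couple two standard exponentials so that they are equal with probability $\varepsilon$ and independent otherwise. Their sum has density $(1-\varepsilon)te^{-t}+\frac\varepsilon2e^{-t/2}$. The function $te^{-t}$ reaches $1/e$ only at $t=1$, and $\frac12e^{-1/2}<1/e$. Hence $N(X+Y)>e$ for small $\varepsilon>0$.
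\end{rmk}

To handle more summands, we compare $\Phi_r$ with a power mean. The comparison is due to Pittenger \cite{Pit80}, and we include a short proof.

\begin{lem}\label{lem:pittenger}
Let $0\le r\le1$ and $\kappa=\log2/\log c_r$. Then $\Phi_r(a,b)^\kappa\le a^\kappa+b^\kappa$ for all $a,b\ge0$.
\end{lem}

\begin{proof}
By continuity we may assume $0<r<1$, so that $\kappa<1$. For $x>0$ let
$$
F(x)=\frac1\kappa\log(1+x^\kappa)-\log\Phi_r(x,1).
$$
Then $F(1/x)=F(x)$ and $F(0+)=F(1)=F'(1)=0$. Also $F>0$ near $0$, since $\log\Phi_r(x,1)=O(x)$. A computation gives
\begin{multline*}
rx(1+x^\kappa)(1-x)(1-x^{1+r})F'(x)\\
=rx^\kappa-x+(1+r)x^{1+r}-(1+r)x^{1+\kappa}+x^{1+r+\kappa}-rx^{2+r}.
\end{multline*}
By Descartes' rule of signs for real exponents, the right side has at most five positive zeros, counted with multiplicity. At least three are at $x=1$, and the others come in pairs $x,1/x$. So $F'$ has at most one zero in $(0,1)$. By Rolle's theorem $F$ has no zero in $(0,1)$, and therefore $F\ge0$.
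\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
Part (1) follows from Theorem \ref{thm:main} and \eqref{eq:phi-linear}. For part (2), note that each pair $(X_1+\dots+X_{j-1},X_j)$ is log-concave and that $2^{h_\infty}=N^{\log2}$. Now use Theorem \ref{thm:main}, Lemma \ref{lem:pittenger} with $r=0$, and induction. Two independent standard exponentials show that both parts are sharp.

In part (3), the set of attainable triples is invariant under permutations, because $(Y,X)$ and $(X+Y,-Y)$ are log-concave along with $(X,Y)$. So the condition is necessary. For sufficiency we may assume $b\le a\le c\le\Phi_0(a,b)$. Correlated Gaussian pairs with $N(X)=a$ and $N(Y)=b$ realize every $c\in(a-b,a+b)$. For the remaining values, take independent standard exponentials $\xi_1,\xi_2,\xi_3$ and set
$$
X=a\xi_1,\qquad Y_s=b\big(s\xi_2-(1-s)\xi_3\big),\qquad0\le s\le1.
$$
Since $N(p\xi_1-q\xi_2)=p+q$ for $p,q>0$, we have $N(Y_s)=b$ and $N(X+Y_0)=a+b$. Also $N(X+Y_1)=\Phi_0(a,b)$. With $N(0)=0$, the function $u\mapsto N(\sum u_j\xi_j)^{\log2}$ is subadditive and homogeneous on $\R^3$, hence continuous. Thus $N(X+Y_s)$ takes every value in $[a+b,\Phi_0(a,b)]$.
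\end{proof}

\section{Analogs for Convex Bodies}

Two-dimensional marginals of a convex body in $\R^n$ are $1/(n-2)$-concave, so Theorem \ref{thm:general} gives a sharp inequality in each dimension.

\begin{thm}\label{thm:sections}
Let $K\subset\R^n$ be a convex body, $n\ge3$. For all $x,y\in\R^n$,
\begin{equation}\label{eq:sections}
\|x+y\|_{CK}\le\Phi_{1/(n-2)}\big(\|x\|_{CK},\|y\|_{CK}\big).
\end{equation}
Suppose that $n\ge4$ and that $x,y$ are linearly independent. Then equality holds if and only if $K$ is the convex hull of an $(n-2)$-dimensional compact convex set $F$ and two points, and $x,y$ are normals to the two facets containing $F$, both inner or both outer.
\end{thm}

\begin{proof}
For linearly dependent $x,y$, the inequality follows from homogeneity and \eqref{eq:phi-linear}. Otherwise let $V$ be uniform on $K$, and let $\pi(z)=(\langle x,z\rangle,\langle y,z\rangle)$. For $u\ne0$, the density of $\langle u,V\rangle$ at $t$ is
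$$
\frac{\vol_{n-1}\big(K\cap\{\langle u,\cdot\rangle=t\}\big)}{|u|\vol_n(K)}.
$$
Hence $N(\langle u,V\rangle)=\vol_n(K)\|u\|_{CK}$. The density of $\pi(V)$ is proportional to
$$
G(s,t)=\vol_{n-2}\big(K\cap\pi^{-1}(s,t)\big),
$$
which is $1/(n-2)$-concave by the Brunn--Minkowski inequality. So \eqref{eq:sections} follows from Theorem \ref{thm:general}.

Let $n\ge4$. By the same theorem, equality holds if and only if, after translating $K$ and possibly replacing $(x,y)$ by $(-x,-y)$,
\begin{equation}\label{eq:fibre}
G(s,t)=C\Big(1-\frac sa-\frac tb\Big)_+^{n-2}\,\mathbf 1_{\{s,t>0\}}\quad\text{almost everywhere}
\end{equation}
for some $a,b,C>0$.

Suppose that $K=\conv(F\cup\{p,q\})$ and that $x,y$ are as in the statement. We can arrange that $\pi(F)=\{0\}$, $\pi(p)=(a,0)$ and $\pi(q)=(0,b)$ with $a,b>0$. The fiber of $K$ over a point $(s,t)$ of the triangle $\pi(K)$ is then a translate of $(1-s/a-t/b)F$. This gives \eqref{eq:fibre}.

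Conversely, assume \eqref{eq:fibre}. Then $\pi(K)$ is the triangle with vertices $0$, $(a,0)$ and $(0,b)$. Let $F=K\cap\pi^{-1}(0)$, and choose $p,q\in K$ over the other two vertices. Since $K$ is compact, $G$ is upper semicontinuous, so $\vol_{n-2}(F)\ge C$. By the computation of fibers above, the subset $\conv(F\cup\{p,q\})$ of $K$ has at least the volume of $K$. It therefore equals $K$, and $x,y$ are inner normals to the facets $\conv(F\cup\{q\})$ and $\conv(F\cup\{p\})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:body}]
For $r=1/(n-2)$ we have $c_r=C_n$. The two inequalities follow from \eqref{eq:sections}, combined with \eqref{eq:phi-linear} and with Lemma \ref{lem:pittenger} respectively. For $n=3$, taking $x=y$ shows that they are sharp. For $n\ge4$, let $K$ be a simplex, and let $x,y$ be outer normals to two of its facets, scaled so that $\|x\|_{CK}=\|y\|_{CK}=1$. Theorem \ref{thm:sections} gives $\|x+y\|_{CK}=C_n$, so both inequalities become equalities.
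\end{proof}

\begin{thebibliography}{99}

\bibitem{Bal88} K. Ball. Logarithmically concave functions and sections of convex sets in $\R^n$. \textit{Studia Math.}, 88:69--84, 1988.

\bibitem{BNT16} K. Ball, P. Nayar, and T. Tkocz. A reverse entropy power inequality for log-concave random vectors. \textit{Studia Math.}, 235:17--30, 2016.

\bibitem{Ber47} L. Berwald. Verallgemeinerung eines Mittelwertsatzes von J. Favard f\"ur positive konkave Funktionen. \textit{Acta Math.}, 79:17--37, 1947.

\bibitem{BM12} S. Bobkov and M. Madiman. Reverse Brunn--Minkowski and reverse entropy power inequalities for convex measures. \textit{J. Funct. Anal.}, 262:3309--3339, 2012.

\bibitem{Bor75} C. Borell. Convex set functions in $d$-space. \textit{Period. Math. Hungar.}, 6:111--136, 1975.

\bibitem{Bre99} U. Brehm. Convex bodies with non-convex cross-section bodies. \textit{Mathematika}, 46:127--129, 1999.

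\bibitem{Bus49} H. Busemann. A theorem on convex bodies of the Brunn--Minkowski type. \textit{Proc. Nat. Acad. Sci. U.S.A.}, 35:27--31, 1949.

\bibitem{CZ94} T. M. Cover and Z. Zhang. On the maximum entropy of the sum of two dependent random variables. \textit{IEEE Trans. Inform. Theory}, 40:1244--1246, 1994.

\bibitem{Fav33} J. Favard. Sur les valeurs moyennes. \textit{Bull. Sci. Math.}, 57:54--64, 1933.

\bibitem{FL25} Z. Fu and J. Li. A reverse entropy power inequality for i.i.d. log-concave random variables. Preprint, arXiv:2510.09206.

\bibitem{FL26} Z. Fu and J. Li. R\'enyi entropy increments of weighted log-concave sums and differences. Preprint, arXiv:2612.29233.

\bibitem{GG99} R. J. Gardner and A. A. Giannopoulos. $p$-cross-section bodies. \textit{Indiana Univ. Math. J.}, 48:593--613, 1999.

\bibitem{HLP29} G. H. Hardy, J. E. Littlewood, and G. P\'olya. Some simple inequalities satisfied by convex functions. \textit{Messenger Math.}, 58:145--152, 1929.

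\bibitem{Li18} J. Li. R\'enyi entropy power inequality and a reverse. \textit{Studia Math.}, 242:303--319, 2018.

\bibitem{Mar92} H. Martini. Extremal equalities for cross-sectional measures of convex bodies. In \textit{Proc. 3rd Congress of Geometry (Thessaloniki, 1991)}, pages 285--296, 1992.

\bibitem{MT21} J. Melbourne and T. Tkocz. Reversal of R\'enyi entropy inequalities under log-concavity. \textit{IEEE Trans. Inform. Theory}, 67:45--51, 2021.

\bibitem{Mey99} M. Meyer. Maximal hyperplane sections of convex bodies. \textit{Mathematika}, 46:131--136, 1999.

\bibitem{Pit80} A. O. Pittenger. Inequalities between arithmetic and logarithmic means. \textit{Univ. Beograd. Publ. Elektrotehn. Fak. Ser. Mat. Fiz.}, 678--715:15--18, 1980.

\bibitem{SR26} Sharp reverse entropy power inequalities and linear stability on the line. Preprint, arXiv:2612.48466.

\end{thebibliography}

\end{document}
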